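# RATE–DISTORTION LIMITS FOR SUBGROUP INTERVALS IN PROGRAMMATIC WEAK SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak labels can be audited through intervals for class proportions in subgroups of a fixed pool. A standard construction optimizes each proportion subject to moment constraints estimated from a few true labels. The known lower bound on the resulting width multiplies the pool-to-group size ratio by the smallest constraint margin. It treats one group at a time, and one tight constraint makes it uninformative. We prove a lower bound for any distribution of queried groups and any choice of features and anchors. The mean width is at least a distortion–rate function of the random group, evaluated at a rate set by the effective number of labels per group. The known bound is the infinite-rate case. At interior centers, the new bound is attained within any fixed error after a constant-factor increase in the budget. This gives a necessary and sufficient condition for nearly full-range intervals. For groups of comparable size, the optimal mean width equals the known term plus a rate–distortion integral, up to constant factors. Anchors on differences between successive approximations of the groups attain this integral. When the label budget is proportional to the pool size, no procedure with simultaneous coverage improves on it by more than a constant factor.

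## 1 INTRODUCTION

Programmatic weak supervision replaces hand labeling with a collection of cheap rules (Ratner et al., 2016). A user who wants to trust the resulting labels asks about subgroups. Among reviews on which two keyword rules fire and a third abstains, for instance, what fraction is really positive? A few rules generate many such questions, and few true labels are available to answer them.

Álvarez et al. (2025) answer these questions together. They constrain label assignments by estimated moments and report the range of each group proportion over the feasible assignments. For a group $I$ in a pool of size $n$, Anonymous (2026, Thm. 3) show that the interval width satisfies

$$W_I\ \ge\ \min\{1,\ (n/|I|)\,s^\star\}. \tag{1}$$

Here the *center slack* $s^\star$ is the largest margin that one assignment has in all constraints at once. To narrow the intervals they add *anchors*, which are constraints on the proportions of chosen groups.

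Bound (1) leaves open how much a better choice of constraints can achieve. One accurate anchor on a small group makes $s^\star$ small, although it says little about other groups. The bound also ignores how many different groups are queried. We determine the width that remains when features, anchors and confidence allocation are all chosen optimally for the queries.

Our analysis treats a constraint system as a code. The dual certificate of a narrow interval supplies an approximation of the queried group. If the constraints leave room for the noise of $\ell$ labeled draws, this approximation can be described with about $\ell|I|/n$ nats. The mean width is therefore at least the error of the best description of that length. Conversely, any short description of the groups yields a set of anchors.

We make three contributions.

- We prove a distortion–rate lower bound that contains (1), and show that it characterizes nearly full-range intervals (Theorems 4 and 6).
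- We determine the optimal mean width at every scale, with no logarithmic gap, and attain it by chained anchoring (Theorems 7 and 8).
- We extend the lower bound to all procedures in a finite-pool regime, and show that the extension fails in general (Theorem 9 and Proposition 10).

## 2 Related Work

**Moment constraints.** The closest work is Anonymous (2026), from which we take the setting, center slack and anchors. The uncertainty set and its endpoint dual are due to Álvarez et al. (2025). Polyhedral estimation also designs linear constraints through duality, with confidence divided equally among them (Juditsky & Nemirovski, 2020). We optimize over the number of constraints and the allocation as well.

**Limits for subgroup estimation.** Hu et al. (2022) characterize the sample complexity of matching many averages through metric entropy, up to a polynomial factor in the inverse accuracy and a constant change of scale. Shekhar & Ramdas (2026) give nearly matching width bounds for one finite-population mean. We study the mean width over a family of overlapping groups and obtain constant-factor bounds.

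**Processes and information.** Sudakov's inequality and the majorizing measure theorem relate Gaussian suprema to entropy (Talagrand, 2021). Liu (2025) gives the rate–distortion form of this relation. Zadik (2026) proves the lower bound through estimation in Gaussian noise, and we borrow that argument. Our upper bound follows chaining (Dudley, 1967), which Asadi et al. (2018) combine with mutual information. We also use the Bernoulli theorem (Bednorz & Latała, 2014; see also Liu & Zadik, 2026). Our step is to convert endpoint certificates into descriptions of groups without losing any factor in width.

## 3 Moment constraints and family resolution

We first put global constraints and anchors in a common form. We then measure the noise that they tolerate and the information needed to describe a queried group.

**Setting.** The pool has fixed labels $y\in\{0,1\}^n$, observed at $\ell$ independent uniform positions. Write $q(A)=\sum_{i\in A}q_i$ and let $\mathbf 1_A$ be the indicator vector of $A$. A *constraint system* is a set

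$$\mathcal U=\Big\{q\in[0,1]^n:\ \big|\tfrac1n\langle a_j,q\rangle-\hat\tau_j\big|\le\lambda_j,\ \ j=1,\dots,d\Big\},\qquad 0<\|a_j\|_\infty\le1 .$$

A feature $\Phi_j(\Lambda_i,y)\in[0,1]$ of the labeling-function outputs $\Lambda_i$ gives the row $a_{ji}=\Phi_j(\Lambda_i,1)-\Phi_j(\Lambda_i,0)$. An anchor on $B$ gives the row $\mathbf 1_B$. For non-empty $\mathcal U$, the width $W_I$ is the length of the range of $q(I)/|I|$ over $\mathcal U$.

Queries follow an arbitrary distribution $\nu$ on groups. For $I\sim\nu$, put

$$k=\mathbb E|I|>0,\qquad \rho=n/k,\qquad \mathsf W=\mathbb E\big[|I|\,W_I\big]/k .$$

The empty group contributes zero. The *mean width* $\mathsf W$ is the ordinary average when all groups have the same size, and it never exceeds the largest width. Logarithms are natural, $\mathrm{MI}$ is mutual information, and $c,C$ are positive absolute constants.

**Room for sampling noise.** The margin of $p\in\mathcal U$ in row $j$ is $s_j(p)=\lambda_j-|\langle a_j,p\rangle/n-\hat\tau_j|$. Center slack uses only the part of the margin common to all rows. The next definition measures the remainder.

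**Definition 1 (Effective budget).** For $0\le s\le\min_js_j(p)$ and a standard Gaussian vector $g\in\mathbb R^n$, let

$$\ell_{\rm eff}(p,s)=\Big(\mathbb E\max_j\frac{|\langle a_j,g\rangle|}{\sqrt n\,(s_j(p)-s)}\Big)^2\in[0,\infty].$$

**Lemma 2 (Calibration).** *Suppose $\sum_j\delta_j\le1$ and $s_j(p)\ge s+\|a_j\|_2\sqrt{\log(2/\delta_j)/(nm)}$ for all $j$. Then $\ell_{\rm eff}(p,s)\le4m$.*

Thus margins on the scale of Bonferroni tolerances give $\ell_{\rm eff}=O(\ell)$, however many rows there are. For example, take Hoeffding tolerances $\lambda_j=\sqrt{\log(2/\delta_j)/(2\ell)}$. If $p$ matches the estimated moments, then $\ell_{\rm eff}(p,0)\le8\ell$.

**Width imposed by a family of queries.** Suppose we bound $q(I)$ from above using a constraint on a proxy set $A$. We must allow positive labels throughout $I\setminus A$, allow the positive mass of $A\setminus I$ to move into $I$, and pay the common margin. This suggests the following costs for the two endpoints.

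**Definition 3 (Proxy distortion).** Let

$$c^+(I,A)=\sum_{i\in I\setminus A}(1-p_i)+\sum_{i\in A\setminus I}p_i+ns\,\mathbb 1\{A\ne\emptyset\},$$

and obtain $c^-$ by replacing $p$ with $1-p$. For $r\in[0,\infty]$, define

$$D^\pm(r)=\frac1k\min\big\{\mathbb E\,c^\pm(I,A):\ \mathrm{MI}(I;A)\le r\big\},\qquad D_{p,s}=D^++D^-.$$

The minimum is over random sets $A$ jointly distributed with $I$.

These are distortion–rate functions in the sense of Shannon (1959). They are nonincreasing, and the choice $A=\emptyset$ gives $D_{p,s}\le1$.

**Theorem 4 (Distortion–rate lower bound).** *For every constraint system, every $p\in\mathcal U$, every $0\le s\le\min_js_j(p)$ and every $\nu$,*

$$\mathsf W\ \ge\ D_{p,s}\Big(\frac{4\,\ell_{\rm eff}(p,s)}{\rho}+2\Big). \tag{2}$$

Appendix A gives the proof. To recover (1), weaken the rate in (2) to infinity. The best proxy is then $I$ itself or $\emptyset$. For a single group with $\bar p=p(I)/|I|$, this gives

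$$W_I\ge\min\{1-\bar p,\rho s\}+\min\{\bar p,\rho s\}\ge\min\{1,\rho s\},$$

and we may take $s=s^\star$.

Theorem 4 also holds for any target class in a multiclass problem. Restrict each $q_i$ to a segment through $p_i$ that joins the point mass on that class to a distribution giving it no mass. The restricted system has the binary form above.

**Nearly full-range intervals.** The finite rate in (2) can force widths near one when (1) is near zero.

**Corollary 5 (Saturation).** *Let $p\in\mathcal U\cap[\gamma,1-\gamma]^n$ with $\gamma>0$, and write $\ell_{\rm eff}=\ell_{\rm eff}(p,0)$.*

*(a) Suppose the pool consists of $U$ patterns of equal size, each included in $I$ independently with probability $1/\rho\le\gamma/2$. Then*
$$\mathsf W\ge1-\frac{8\ell_{\rm eff}+4\rho}{U}.$$

*(b) Suppose $\nu$ is uniform on $M>1/\gamma$ groups of size $k\le\gamma n$, with pairwise intersections of size at most $k^2/n$. Then*
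$$\mathsf W\ge1-\frac{16\,\ell_{\rm eff}/\rho+14}{\log(\gamma M)}.$$

Consider (a) with $\rho$ fixed, $s^\star\asymp\ell^{-1/2}$ and $\ell_{\rm eff}\asymp\ell\ll U$. As $\ell$ grows, (1) tends to zero and the new bound tends to one. Part (b) covers disjoint groups and pairwise independent rules. For large $M$, it gives saturation at sizes $k\ll n\log(\gamma M)/\ell_{\rm eff}$, whichever anchors are used.

## 4 Optimal width at a given slack

We now show that the lower bound is attained for every query distribution. Let $\mathsf W^\star(p,s,m)$ be the infimum of $\mathsf W$ over all systems with $\min_js_j(p)\ge s$ and $\ell_{\rm eff}(p,s)\le m$. Throughout this section, $p\in[\gamma,1-\gamma]^n$ with $\gamma>0$, $s\ge0$ and $0<m<\infty$. Proofs are in Appendices B and C.

**Wide intervals.** One layer of anchors matches (2) with the same leading coefficient.

**Theorem 6 (Attainment).** *For every $\nu$ and $r\ge0$,*

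$$D_{p,s}(4m/\rho+2)\ \le\ \mathsf W^\star(p,s,m)\ \le\ D_{p,s}(r)+4\sqrt{\frac{\rho(2r+5)}{\gamma m}}.$$

Suppose $m\ge\rho$. The lower bound at budget $m$ is then attained within $\varepsilon$ at budget $Cm/(\gamma\varepsilon^2)$. Along any sequence of such problems with fixed $\gamma$, it follows that

$$\mathsf W^\star(p,s,Km)\to1\ \text{ for every fixed }K\quad\Longleftrightarrow\quad D_{p,s}(Km/\rho)\to1\ \text{ for every fixed }K .$$

This criterion is necessary as well as sufficient.

**Narrow intervals.** When widths are small, descriptions at all resolutions contribute. Let $\triangle$ denote symmetric difference and define

$$R(t)=\min\{\mathrm{MI}(I;A):\mathbb E|I\triangle A|\le tk\},\qquad
\Psi(m)=\int_0^1\min\Big\{1,\sqrt{\frac{\rho\,(1+R(t))}{t\,m}}\Big\}\,dt .$$

**Theorem 7 (Width at every scale).** *Suppose $|I|\ge k/2$ almost surely. Then*

$$\frac{\gamma}{11}\min\{1,\rho s+\Psi(m)\}\ \le\ \mathsf W^\star(p,s,m)\ \le\ C\min\{1,\rho s+\Psi(m)\}.$$

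The term $\rho s$ is the one in (1). The theorem identifies $\Psi$ as the only further term, up to constants. For a single group, $R=0$ and $\Psi(m)\asymp\min\{1,\sqrt{\rho/m}\}$.

## 5 Chained anchoring

We next attain $\Psi$ with constraints estimated from the labeled draws. The anchored sets depend on $\nu$, $\ell$ and the confidence level, but not on the labels.

**Anchors on differences.** We approximate each group by increasingly accurate proxies $A_1,A_2,\dots$ and anchor the two differences between consecutive proxies. Fine levels have many possible differences, but those differences are small and contribute little error. Let $D(r)$ be the minimum of $\mathbb E|I\triangle A|/k$ subject to $\mathrm{MI}(I;A)\le r$. It equals $D_{p,0}(r)$ at $p\equiv1/2$.

**Theorem 8 (Valid anchors).** *Fix $\nu$, $\ell$, $r\ge0$ and $\delta\in(0,1)$. For each of the bounds*

$$\text{(a)}\ \ \mathsf W\le D(r)+9\sqrt{\frac{\rho\,(2r+3+\log(2/\delta))}{\ell}},\qquad
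\text{(b)}\ \ \mathsf W\le C\sqrt{\log(2/\delta)}\ \Psi(\ell),$$

*there is an anchor system that satisfies the bound whenever it is non-empty. For every labeling $y$, the system contains $y$ with probability at least $1-\delta$, and its intervals then cover all subgroup proportions.*

For example, nested score-threshold groups with sizes in $[k/2,2k]$ have $R(t)\le\log(1+2/t)$. Part (b) gives width $O(\sqrt{\rho/\ell})$ at fixed $\delta$, for any number of thresholds. Under equal allocation, the bound of Anonymous (2026, Thm. 8) grows with that number.

## 6 Procedures beyond moment constraints

We finally consider arbitrary, possibly randomized, maps from the labeled draws to intervals. Such a procedure is *valid* if, for every labeling, it covers all groups in the support of $\nu$ simultaneously with probability at least $0.9$.

**A finite-pool lower bound.** Partition the union of the queried groups into *atoms*, the classes of instances that belong to exactly the same groups.

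**Theorem 9 (All valid procedures).** *Suppose $|I|\ge k/2$ almost surely. Let $b\ge1$ be an integer such that $4b\ell\le n$ and every atom has at least $b$ instances. Every valid procedure satisfies*

$$\max_y\ \mathbb E_y\mathsf W\ \ge\ c\,\Psi(n/b)\ \ge\ c\sqrt{b\ell/n}\ \Psi(\ell).$$

The choice $b=1$ places no condition on the atoms. Chained anchoring is therefore minimax optimal up to constants when $\ell\le n/4$ is proportional to $n$. This includes the ratio $n/\ell=4$, at which Anonymous (2026, App. C) report that their finite-population bound is vacuous. For smaller budgets, optimality still holds if atoms have size at least of order $n/\ell$.

**Small budgets.** Some restriction in Theorem 9 is needed.

**Proposition 10 (Separation).** *Let $\nu$ be uniform on $M\ge\ell$ groups of size $k\le n/2$ with pairwise intersections of size exactly $k^2/n$. There is a procedure that, for every labeling, has simultaneous coverage $1-\delta$ and*
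$$\mathbb E_y\mathsf W\le15\sqrt{\rho\log(4\ell/\delta)/\ell}.$$

Hyperplanes through the origin in a finite vector space give such families, with $\rho$ fixed and $M\to\infty$. In that limit $\Psi(\ell)\to1$. By Corollary 5(b), every system with bounded effective budget at $p\equiv1/2$ also has $\mathsf W\to1$. Both results of this section are proved in Appendix D.

## 7 Conclusion

The precision of moment constraints depends on how concisely the queried groups can be described. A distortion–rate function gives a lower bound that contains the center-slack bound and characterizes saturation. A rate–distortion integral gives the remaining term in the optimal width, and chained anchors attain it. In the finite-pool regime, the same integral limits every valid procedure.

## A Proofs for Section 3

This appendix proves the main lower bound, followed by the calibration lemma and the examples.

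> **Theorem 4 (restated).** For $p\in\mathcal U$ and $0\le s\le\min_js_j(p)$, we have $\mathsf W\ge D_{p,s}(4\ell_{\rm eff}(p,s)/\rho+2)$.

### A.1 A Gaussian channel

For finite $T\subset\mathbb R^n$, let $w(T)=\mathbb E\max_{t\in T}\langle t,g\rangle$ be its Gaussian width. By the Sudakov–Fernique inequality, a 1-Lipschitz map does not increase $w$.

Let $X\in T$ be independent of $g$. For $x\ge0$ put $Y_x=xX+g$ and $e(x)=\mathbb E\|X-\mathbb E[X\mid Y_x]\|_2^2$. The function $e$ is continuous and nonincreasing. The identity of Guo et al. (2005) states that

$$\mathrm{MI}(X;Y_x)=\int_0^x x'e(x')\,dx'. \tag{3}$$

Part (a) below is a standard computation, in the spirit of Eldan (2018). Part (b) follows Zadik (2026).

**Lemma 11.** *(a) $x\,e(x)\le w(T)$ for all $x$. Hence, for every $r>0$, some $x$ has $\mathrm{MI}(X;Y_x)\le r$ and $e(x)\le w(T)^2/r$. (b) $\int_0^\infty e(x)\,dx\le2w(T)$.*

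*Proof.* (a) As a function of the observation, the posterior mean $\hat X$ has Jacobian $x\operatorname{Cov}(X\mid Y_x)$. Gaussian integration by parts gives $\mathbb E\langle g,\hat X\rangle=x\,e(x)$. This is at most $w(T)$ because $\hat X$ lies in the convex hull of $T$. Now take $x=r/w(T)$ and use (3). If $w(T)=0$, then $X$ is constant.

(b) Let $F(x)=\max_{t\in T}\{\langle t-X,g\rangle-\frac x2\|t-X\|_2^2\}$. Then $F\ge0$ and $\mathbb EF(0)=w(T)$. The function $F$ is piecewise linear, with derivative $-\frac12\|\hat t_x-X\|_2^2$ almost everywhere, where $\hat t_x$ is a maximizer. Since $\hat t_x$ maximizes $\langle t,Y_x\rangle-\frac x2\|t\|_2^2$, it can be chosen as a function of $Y_x$. Its mean squared error is therefore at least $e(x)$. Integrating gives (b). □

### A.2 Dual certificates

Write $s_j=s_j(p)$ and $\ell_{\rm eff}=\ell_{\rm eff}(p,s)$. Define the nonnegative endpoint distances

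$$E_I^+=\max_{q\in\mathcal U}q(I)-p(I),\qquad E_I^-=p(I)-\min_{q\in\mathcal U}q(I).$$

Their sum is $|I|W_I$. The substitution $q\mapsto1-q$ exchanges them and preserves the margins and $\ell_{\rm eff}$. It thus suffices to prove $\mathbb EE_I^+\ge kD^+(4\ell_{\rm eff}/\rho+2)$.

The point $p+h$ is feasible whenever $-p\le h\le1-p$ and $|\langle a_j,h\rangle|\le ns_j$ for all $j$. Maximize $\langle\mathbf 1_I,h\rangle$ over these $h$. Linear programming duality gives multipliers $\mu^I$ such that, with $v_I=\sum_j\mu^I_ja_j$,

$$E_I^+\ge f_I(v_I)+n\sum_js_j|\mu_j^I|,\qquad
f_I(v)=\sum_i\big[(1-p_i)(\mathbf 1_I(i)-v_i)_++p_i(v_i-\mathbf 1_I(i))_+\big].$$

Put $u_I=n\sum_j(s_j-s)|\mu_j^I|$, and let $\phi_I$ be $v_I$ clipped coordinatewise to $[0,1]$. Clipping does not increase $f_I$. Also $\|\phi_I\|_\infty\le\|v_I\|_\infty\le\|\mu^I\|_1$. Therefore

$$E_I^+\ \ge\ f_I(\phi_I)+ns\|\phi_I\|_\infty+u_I. \tag{4}$$

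On $[0,1]^n$ the function $f_I$ is affine:

$$f_I(\phi)=\sum_{i\in I}(1-p_i)+\langle p-\mathbf 1_I,\phi\rangle. \tag{5}$$

Suppose $\ell_{\rm eff}<\infty$. Let $\bar u=\mathbb Eu_I$ and assign each group the *level* $Z=1+\lfloor u_I/\bar u\rfloor$, with $Z=1$ if $\bar u=0$. Then $u_I\le Z\bar u$ and $\mathbb EZ\le2$. Comparison with the distribution $2^{-z}$ bounds the entropy by $H(Z)\le2\log2<2$. Moreover,

$$\langle v_I,g\rangle\le u_I\max_j\frac{|\langle a_j,g\rangle|}{n(s_j-s)}.$$

Since clipping is 1-Lipschitz, the set $T_z=\{\phi_I:Z(I)=z\}$ satisfies

$$w(T_z)\le z\,\bar u\sqrt{\ell_{\rm eff}/n}. \tag{6}$$

### A.3 From certificates to proxies

Let $k_z=\mathbb E[\,|I|\mid Z=z]$. Conditionally on $Z=z$, apply Lemma 11(a) to $\phi_I$ with rate $r_z=4k_z\ell_{\rm eff}/n$. Call the observation $Y$ and put $\hat\phi=\mathbb E[\phi_I\mid Y,Z]\in[0,1]^n$. Cauchy–Schwarz and (6) give

$$\mathbb E\big[\langle\mathbf 1_I,\phi_I-\hat\phi\rangle\mid Z=z\big]\le\sqrt{k_z}\,\frac{w(T_z)}{\sqrt{r_z}}\le\frac{z\bar u}2 .$$

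If $r_z=0$, we transmit nothing. The left side is then zero, because either $k_z=0$ or $w(T_z)=0$. Averaging over $z$, and using (5) with $\mathbb E\hat\phi=\mathbb E\phi_I$, we obtain

$$\mathbb Ef_I(\hat\phi)\le\mathbb Ef_I(\phi_I)+\bar u,\qquad
\mathrm{MI}(I;Y,Z)\le H(Z)+\mathbb Er_Z\le2+4\ell_{\rm eff}/\rho .$$

If $\ell_{\rm eff}=\infty$, there is no rate restriction and we take $\hat\phi=\phi_I$.

Let $V$ be independent and uniform on $(0,1)$, and set $A=\{i:\hat\phi_i>V\}$. By data processing, $A$ satisfies the same information bound. Given $(I,\hat\phi)$, the mean of $\mathbf 1_A$ is $\hat\phi$, and $A$ is non-empty with probability $\|\hat\phi\|_\infty$. We have $c^+(I,A)=f_I(\mathbf 1_A)+ns\mathbb 1\{A\neq\emptyset\}$. Jensen's inequality and (4) now give

$$\mathbb Ec^+(I,A)=\mathbb Ef_I(\hat\phi)+ns\,\mathbb E\|\hat\phi\|_\infty
\le\mathbb Ef_I(\phi_I)+\bar u+ns\,\mathbb E\|\phi_I\|_\infty\le\mathbb EE_I^+ .$$

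This proves Theorem 4. □

### A.4 Calibration and saturation

*Proof of Lemma 2.* Let $Q=\max_j\langle a_j,g\rangle^2/(\|a_j\|_2^2\log(2/\delta_j))$, so that $\ell_{\rm eff}\le m\,\mathbb EQ$. For $v\ge2$, the Gaussian tail bound gives $\mathbb P(Q>v)\le\sum_j(\delta_j/2)^{v/2}\le2^{-v/2}$. Hence $\mathbb EQ\le2+1/\log2<4$. □

*Proof of Corollary 5.* Take $s=0$ and $r=4\ell_{\rm eff}/\rho+2$. With $G=|I\cap A|-\gamma|A|$, we have $c^+\ge|I|-p(I)-G$ and $c^-\ge p(I)-G$. Thus

$$D_{p,0}(r)\ge1-\frac2k\max\{\mathbb EG:\mathrm{MI}(I;A)\le r\}.$$

(a) Fix $A$. Let $x_u$ be the fraction of pattern $u$ lying in $A$, and let $\xi_u$ indicate that $I$ includes this pattern. Then $UG/n=\sum_ux_u(\xi_u-\gamma)$, and

$$\mathbb Ee^{x_u\xi_u}\le1+(e-1)x_u/\rho\le e^{\gamma x_u}.$$

So $\mathbb Ee^{UG/n}\le1$ whenever $A$ is independent of $I$. The Donsker–Varadhan inequality gives $\mathbb EG\le nr/U$ for every joint law with information at most $r$. Hence $D_{p,0}(r)\ge1-2\rho r/U$.

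(b) The vectors $z_I=\mathbf 1_I-\mathbf 1/\rho$ have squared norm at most $k$ and nonpositive pairwise inner products. Also $G\le\langle z_I,\mathbf 1_A\rangle$. Fix $A$ and suppose $N\ge1$ groups have $G>\varepsilon k$. Then $|A|\le k/\gamma$, and summing over these groups gives $N\varepsilon k\le\sqrt{Nk}\sqrt{k/\gamma}$. Thus $N\le1/(\gamma\varepsilon^2)$.

Choose $\varepsilon=(\gamma M)^{-1/4}\le1.5/\log(\gamma M)$. Under independence, the event $G>\varepsilon k$ has probability at most $(\gamma M)^{-1/2}$. Fano's inequality bounds its probability under the joint law by $2(r+\log2)/\log(\gamma M)$. Since $G\le k$,

$$D_{p,0}(r)\ge1-\frac{4r+6}{\log(\gamma M)}.$$

In both cases Theorem 4 completes the proof. □

## B Proofs for Section 4

This appendix proves Theorem 6 and the lower bound in Theorem 7. The upper bound in Theorem 7 uses the chain of Appendix C.

### B.1 Attainment

> **Theorem 6 (restated).** $D_{p,s}(4m/\rho+2)\le\mathsf W^\star\le D_{p,s}(r)+4\sqrt{\rho(2r+5)/(\gamma m)}$.

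The first inequality is Theorem 4. For the second we use the strong functional representation lemma (Li & El Gamal, 2018). For any pair $(I,A)$, it provides a random map $\kappa$, independent of $I$, such that $(I,\kappa(I))$ has the law of $(I,A)$. Measured in bits, it satisfies $H(\kappa(I)\mid\kappa)\le\mathrm{MI}+\log_2(\mathrm{MI}+1)+4$. In nats, this implies

$$H(\kappa(I)\mid\kappa)\le2\,\mathrm{MI}(I;A)+3. \tag{7}$$

Apply this to a minimizer for $D^+(r)$. Given $\kappa$, let $\delta_A=\nu\{\kappa(I)=A\}/2$ and $L_A=\log(2/\delta_A)$. For each non-empty $A$ with $\delta_A>0$, use the row $\mathbf 1_A$ with center $p(A)/n$ and tolerance $s+2\sqrt{|A|L_A/(nm)}$. For feasible $q$ and $A=\kappa(I)$,

$$q(I)-p(I)\le q(A)+|I\setminus A|-p(I)\le c^+(I,A)+2\sqrt{n|A|L_A/m}.$$

This also holds when $A$ is empty.

Comparison with the empty proxy gives $\gamma\,\mathbb E|A\setminus I|\le kD^+(r)\le(1-\gamma)k$, so $\mathbb E|A|\le k/\gamma$. By (7), $\mathbb EL_A\le2r+5$. Average over $(I,\kappa)$ and apply Cauchy–Schwarz. Some realization of $\kappa$ then has

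$$\mathbb EE_I^+/k\le D^+(r)+2\sqrt{\rho(2r+5)/(\gamma m)}.$$

Add the corresponding rows for $D^-$. The weights $\delta_A$ of both sets of rows total at most one, so Lemma 2 gives $\ell_{\rm eff}(p,s)\le m$. □

### B.2 The rate–distortion integral

The next lemma adds an $\ell_1$ residual to the integral bound of Liu (2025) and Zadik (2026).

**Lemma 12.** *Let $\phi_I\in\mathbb R^n$ and a positive integer $Z$ be functions of $I$, with $\mathbb EZ\le2$. Suppose $\mathbb E\|\mathbf 1_I-\phi_I\|_1\le\alpha k$ and $w(\{\phi_I:Z(I)=z\})\le z\beta k\sqrt{m/n}$ for every $z$. Then*
$$\Psi(m)\le4\alpha+12\beta+4\min\{1,\sqrt{\rho/m}\}.$$

*Proof.* Put $Y_x=x\phi_I+g$, $\hat\phi=\mathbb E[\phi_I\mid Y_x,Z]$, $e(x)=\mathbb E\|\phi_I-\hat\phi\|_2^2$ and $\iota(x)=\mathrm{MI}(I;Y_x\mid Z)$. Applying Lemma 11(b) and (3) on each level gives

$$\int_0^\infty e\le4\beta k\sqrt{m/n},\qquad \iota(x)=\int_0^xx'e(x')\,dx'.$$

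Let $A=\{i:\hat\phi_i>1/2\}$. If $i\in I\triangle A$, the numbers $\zeta=|\mathbf 1_I(i)-\phi_{I,i}|$ and $\eta=|\phi_{I,i}-\hat\phi_i|$ sum to at least $1/2$. Then $4\zeta+4\eta^2\ge1+(1-2\eta)^2\ge1$. Since $H(Z)\le2$, it follows that

$$R\big(4\alpha+4e(x)/k\big)\le2+\iota(x). \tag{8}$$

Because $e$ is nonincreasing,

$$\Big(\int_0^x\sqrt e\Big)^2=2\int_0^x\sqrt{e(x')}\int_0^{x'}\!\sqrt e\ dx'\ge2\iota(x).$$

For $v>0$, let $x_v$ be the least $x$ with $e(x)\le v$. Then $\sqrt{\iota(x_v)}\le2^{-1/2}\int_0^\infty\sqrt e\,\mathbb 1\{e>v\}$. Fubini's theorem yields

$$\int_0^\infty\sqrt{\iota(x_v)/v}\,dv\le\sqrt2\int_0^\infty e .$$

The range $t\le4\alpha$ contributes at most $4\alpha$ to $\Psi$. On the remaining range write $t=4\alpha+4v/k$, so that $t\ge4v/k$. By (8), $\sqrt{1+R(t)}\le\sqrt3+\sqrt{\iota(x_v)}$. Therefore

$$\Psi(m)\le4\alpha+\sqrt{\frac\rho m}\Big(2\sqrt3+\frac{2\sqrt2}{\sqrt k}\int_0^\infty e\Big)\le4\alpha+2\sqrt3\sqrt{\rho/m}+8\sqrt2\,\beta .$$

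Together with $\Psi\le1$, this proves the lemma. □

### B.3 The lower bound at every scale

> **Theorem 7 (lower bound, restated).** If $|I|\ge k/2$, then $\mathsf W^\star\ge\frac\gamma{11}\min\{1,\rho s+\Psi(m)\}$.

Take any system allowed in the definition of $\mathsf W^\star$. It has $\ell_{\rm eff}(p,0)\le m$. Apply Appendix A.2 with $s=0$, and put $\alpha=\mathbb E\|\mathbf 1_I-\phi_I\|_1/k$ and $\beta=\bar u/k$. By (6), Lemma 12 applies. Since $f_I(\phi)\ge\gamma\|\mathbf 1_I-\phi\|_1$, inequality (4) gives $\gamma\alpha+\beta\le\mathsf W$. As $\gamma\le1/2$, we get $4\alpha+12\beta\le6\mathsf W/\gamma$.

For the last term of Lemma 12, Definition 1 implies $\|a_j\|_2\le s_j\sqrt{\pi nm/2}$. By Cauchy–Schwarz, both points $p\pm t\mathbf 1_I$ are feasible for $t=\min\{\gamma,\sqrt{2n/(\pi m|I|)}\}$. With $|I|\ge k/2$, this gives $\mathsf W\ge\gamma\min\{1,\sqrt{\rho/m}\}$. Hence $\Psi(m)\le10\mathsf W/\gamma$.

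Finally, the single-group case of Theorem 4 gives $|I|W_I\ge\min\{|I|,ns\}$. So $\min\{1,\rho s\}\le2\mathsf W\le\mathsf W/\gamma$. Adding the two estimates completes the proof. □

## C Proofs for Section 5

This appendix constructs the valid anchors and then completes Theorem 7.

> **Theorem 8 (restated).** Valid anchor systems attain (a) $\mathsf W\le D(r)+9\sqrt{\rho(2r+3+\log(2/\delta))/\ell}$ and (b) $\mathsf W\le C\sqrt{\log(2/\delta)}\,\Psi(\ell)$.

### C.1 One layer of anchors

For a set $B$ with failure budget $\delta_B$, let $L=\log(2/\delta_B)$ and $v=|B|/n$. Let $\hat\tau_B$ be the fraction of all draws that fall in $B$ and have label one, truncated above at $v$. With probability at least $1-\delta_B$,

$$|\hat\tau_B-y(B)/n|\le\lambda_B:=3\sqrt{vL/\ell}. \tag{9}$$

Indeed, if $L/\ell\le v$, Bernstein's radius $\sqrt{2vL/\ell}+2L/(3\ell)$ is at most $\lambda_B$. Otherwise the error is at most $v\le\lambda_B$. Budgets totaling at most $\delta$ thus give the stated coverage. Whatever its center, the anchor confines $q(B)$ to an interval of length $6\sqrt{n|B|L/\ell}$.

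For (a), apply (7) to a minimizer for $D(r)$. Anchor each value $A$ of $\kappa$ with budget $\delta\,\nu\{\kappa(I)=A\}$. Since $\mathbf 1_I=\mathbf 1_A+\mathbf 1_{I\setminus A}-\mathbf 1_{A\setminus I}$,

$$|I|W_I\le|I\triangle A|+6\sqrt{n|A|L/\ell}.$$

Here $\mathbb E|A|\le2k$ and $\mathbb EL\le2r+3+\log(2/\delta)$. By Cauchy–Schwarz, some realization of $\kappa$ satisfies (a).

### C.2 The chain

Let $t_h=4^{-h}$ and $A_0=\emptyset$. For $h\ge1$, apply (7) to a minimizer for $R(t_h)$. Choose a realization of $\kappa$ for which distortion and entropy, each divided by its bound, sum to at most two. This gives a deterministic map $A_h(I)$ with

$$\mathbb E|I\triangle A_h|\le2kt_h,\qquad H(A_h)\le4R(t_h)+6 .$$

The function $F(t)=\rho(1+R(t))/(t\ell)$ is nonincreasing and diverges at zero. Let $N$ be the largest $h\ge1$ with $F(t_h)\le1$, or zero if there is none. For each $1\le h\le N$ and each value $(A,A')$ of $(A_h,A_{h-1})$, anchor $A\setminus A'$ and $A'\setminus A$. Give each the budget $\delta\,2^{-h-1}\nu\{A_h=A,A_{h-1}=A'\}$. These budgets total at most $\delta$.

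Let $L_h$ be the value of $L$ for the level-$h$ anchors of $I$. Then

$$\mathbb E|A_h\triangle A_{h-1}|\le10kt_h,\qquad \mathbb EL_h\le\log(2/\delta)+h+13+8R(t_h).$$

Write $\mathbf 1_I=(\mathbf 1_I-\mathbf 1_{A_N})+\sum_{h=1}^N(\mathbf 1_{A_h}-\mathbf 1_{A_{h-1}})$. Summing the anchor lengths and applying Cauchy–Schwarz gives

$$\mathsf W\le2t_N+C\sqrt{\log(2/\delta)}\sum_{h=1}^N\sqrt{t_h\,(h+R(t_h))\,\rho/\ell}. \tag{10}$$

The integrand of $\Psi(\ell)$ equals one on $(0,t_{N+1}]$. For $1\le h\le N$, it is at least $\sqrt{F(t_h)}$ on $[t_{h+1},t_h]$. Thus

$$\Psi(\ell)\ge\frac{t_N}4+\frac34\sum_{h=1}^N\sqrt{t_h\,(1+R(t_h))\,\rho/\ell}.$$

The series $\sum_h\sqrt{ht_h}$ converges, so the contribution of $h$ in (10) is at most a constant times the first term of this sum. This proves (b). □

### C.3 The upper bound in Theorem 7

The width calculation above holds for arbitrary centers and any real $\ell>0$. Take $\ell=m$ and $\delta=1/2$, and center every anchor at $p$. By Lemma 2, this system has effective budget at most $4m/9$.

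Now replace it with one row $\mathbf 1_A$ for each group whose final proxy $A=A_N(I)$ is non-empty. Center the row at $p$ and give it tolerance $s+\sum_B\lambda_B$, where $B$ runs over the anchors in the chain of $I$. Since $\mathbf 1_A$ is a signed sum of these $\mathbf 1_B$,

$$\frac{|\langle\mathbf 1_A,g\rangle|}{\sum_B\lambda_B}\le\max_B\frac{|\langle\mathbf 1_B,g\rangle|}{\lambda_B}.$$

The new system therefore has $\ell_{\rm eff}(p,s)\le m$. Its mean width is at most $2\rho s$ plus the right side of (10), and it is always at most one. □

## D Proofs for Section 6

### D.1 All valid procedures

> **Theorem 9 (restated).** If $|I|\ge k/2$, $4b\ell\le n$ and atoms have size at least $b$, every valid procedure has $\max_y\mathbb E_y\mathsf W\ge c\,\Psi(n/b)$.

We use two published results about a vector $\xi$ of independent uniform signs.

- For every non-empty set $\mathcal C$ of sign vectors, $\mathbb E\exp\{\operatorname{dist}(\xi,\operatorname{conv}\mathcal C)^2/16\}\le1/\mathbb P(\xi\in\mathcal C)$ (Talagrand, 1995).
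- Every finite set $T$ lies in a sum $T_1+T_2$ such that $\sup_{t\in T_1}\|t\|_1$ and $w(T_2)$ are both at most $C_0\,\mathbb E\max_{t\in T}\langle t,\xi\rangle$, where $C_0$ is absolute (Bednorz & Latała, 2014).

**The prior.** Split each atom into cells $u$ with $b\le|u|<2b$. Give every instance of $u$ the label $(1+\epsilon_u)/2$, using independent uniform signs. Label all other instances zero. Let $V$ be the expectation of $\mathsf W$ under this prior. With $x_I=(|u|\,\mathbb 1\{u\subseteq I\})_u$, we have

$$y(I)=\tfrac12\big(|I|+\langle x_I,\epsilon\rangle\big),\qquad\|x_I\|_2^2\le2b|I| .$$

Condition on the labeled draws and the procedure's randomness. The signs on the set $O$ of unsampled cells remain uniform. Let $\mathcal C\subseteq\{\pm1\}^O$ consist of the completions covered by all the intervals. Let $\mathcal G$ be the event that $\mathcal C$ has measure above $1/2$. Validity and Markov's inequality give $\mathbb P(\mathcal G)\ge0.8$. Each cell is sampled with probability at most $2b\ell/n\le1/2$, so

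$$\mathbb P(\mathcal G,\ u\in O)\ge0.3 . \tag{11}$$

**One group.** Suppose $I$ has $N_I$ cells, of which $N\ge1$ are unsampled. We use the antichain argument of Erdős (1945). A half-open interval of length $b$ contains $y(I)$ with conditional probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le\min\{1/2,N^{-1/2}\}$.

On $\mathcal G$, the integer $\lfloor|I|W_I/b\rfloor+1$ is therefore at least $\max\{2,\sqrt N/2\}$. Hence $|I|W_I\ge b\sqrt N/4\ge bN/(4\sqrt{N_I})$, which also holds for $N=0$. By (11) and $N_I\ge k/(4b)$,

$$V\ge\tfrac1{27}\sqrt{b/k}. \tag{12}$$

**The family.** Let $\Gamma$ be the maximum of $\mathbb E\langle x_I,\xi\rangle$ over couplings of $I\sim\nu$ with uniform signs $\xi$. Take an optimal coupling, independent of the experiment. Each $\Gamma_u=\mathbb E[x_{I,u}\xi_u]$ is nonnegative, since otherwise reversing $\xi_u$ would improve the coupling.

Restrict vectors to $O$ and write $\Delta(\xi)=\operatorname{dist}(\xi,\operatorname{conv}\mathcal C)$. The intervals cover every completion in $\mathcal C$, so on $\mathcal G$,

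$$|I|W_I\ge\langle x_I,\xi\rangle-\tfrac12\|x_I\|_2\big(\Delta(\xi)+\Delta(-\xi)\big).$$

On this event Talagrand's inequality gives $\mathbb E_\xi\Delta^2\le16\log2$. Averaging over $(I,\xi)$ yields $k\mathsf W\ge\sum_{u\in O}\Gamma_u-5\sqrt{bk}$. By (11), $kV\ge0.3\,\Gamma-5\sqrt{bk}$. With (12), this gives $\Gamma\le CkV$.

**The integral.** Linear programming duality for the coupling gives numbers $\theta_I$ with

$$\mathbb E\theta_I=\Gamma,\qquad\mathbb E\max_I\{\langle x_I,\xi\rangle-\theta_I\}=0.$$

The second identity forces $\theta_I\ge0$. Set $Z=1+\lfloor\theta_I/\Gamma\rfloor$, with $Z=1$ if $\Gamma=0$. Then $\mathbb EZ\le2$ and $\mathbb E\max_{Z(I)=z}\langle x_I,\xi\rangle\le z\Gamma$.

Apply the Bednorz–Latała decomposition on each level. It gives $x_I=x_I'+x_I''$, where $\|x_I'\|_1\le C_0z\Gamma$ and the vectors $x''_I$ of level $z$ have Gaussian width at most $C_0z\Gamma$. Define $\phi_{I,i}=x''_{I,u}/|u|$ for $i\in u$, and zero outside the cells. This map is $b^{-1/2}$-Lipschitz, and $\|\mathbf 1_I-\phi_I\|_1=\|x'_I\|_1$. Lemma 12 applies with $m=n/b$, $\alpha=2C_0\Gamma/k$ and $\beta=C_0\Gamma/k$. Thus

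$$\Psi(n/b)\le20C_0\Gamma/k+4\sqrt{b/k}\le CV .$$

The maximum over labelings is at least $V$. The second inequality of the theorem follows by comparing the integrands of $\Psi(n/b)$ and $\Psi(\ell)$. □

### D.2 Separation

> **Proposition 10 (restated).** For $M\ge\ell$ pairwise independent groups, some procedure has simultaneous coverage $1-\delta$ and $\mathbb E_y\mathsf W\le15\sqrt{\rho\log(4\ell/\delta)/\ell}$.

Let $\bar y$ be the pool proportion and $p_I^\star=y(I)/k$. The vectors $\mathbf 1_I-\mathbf 1/\rho$ are orthogonal, with squared norm at most $k$. Bessel's inequality, applied to $y-\mathbf 1/2$, gives

$$\sum_I(p_I^\star-\bar y)^2\le\rho/4. \tag{13}$$

Put $\omega=3\sqrt{\rho\log(4\ell/\delta)/\ell}$. Let $\hat p_I=\rho\hat\tau_I$ and let $\hat y$ be the sample proportion. Report the convex hull of $[\hat p_I-\omega,\hat p_I+\omega]$ and $[\hat y-2\omega,\hat y+2\omega]$. Extending an interval toward a favored value goes back to Pratt (1961).

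By (13), at most $\ell$ groups have $|p_I^\star-\bar y|>\omega$. Apply (9) with budget $\delta/(2\ell)$ to these groups and to the whole pool. With probability at least $1-\delta$, the first interval covers each of these groups and the second covers all the others.

The width is at most $4\omega+|\hat p_I-\hat y|$. Both estimators have mean absolute error at most $\sqrt{\rho/\ell}$. By (13), the average of $|p_I^\star-\bar y|$ is at most $\sqrt{\rho/(4M)}$. Since $M\ge\ell$, these three terms total at most $\omega$. Hence $\mathbb E_y\mathsf W\le5\omega$. □

## E Scope of the width bounds

Like (1), Theorem 4 is a deterministic statement about the margins of a realized system. The gain over (1) requires a feasible point with room beyond the common margin. Nearly vacuous rows, such as Clopper–Pearson anchors with few hits, can inflate $\ell_{\rm eff}$. If such rows hold throughout $p+\beta([0,1]^n-p)$ for some $\beta\in(0,1]$, convexity allows us to delete them and multiply the bound by $\beta$.

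The matching statements concern mean width at interior centers. Theorems 7 and 9 also assume $|I|\ge k/2$, so families with widely varying sizes are treated one dyadic size class at a time. Apart from the coefficient of $D_{p,s}$, we do not claim that the constants are optimal. The optimal anchor systems may have exponentially many rows, and we give no efficient general algorithm for finding them.
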